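\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lmm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
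\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[A continuity correction for functional data]{A continuity correction for the prediction of missing functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The missing part of a random function is to be predicted from finitely many, possibly noisy, measurements of the remaining part. This paper determines, with the exact constant, how much is lost in comparison with continuous observation. It treats non-degenerate Gaussian processes of any smoothness $H>0$ whose local spectral density is smooth and decays like a power, observed on a finite union of intervals or on a smoothly bounded domain of $\R^d$. To first order, measuring on a grid changes the conditional covariance in the same way as moving the boundary of the observed set inwards. The distance is given by one explicit integral, valid at all noise levels. For $d\ge2$ this requires that the noise dominates or that almost no boundary point has a rational normal. For curves measured exactly on a grid of $N$ points, the integrated excess risk is of exact order $1/N$ whenever $H\ne1/2$. With noise of fixed variance, and a grid or independent sites with a continuous positive density, it is of exact order $N^{-1/(2H+d)}$, so that convergence is slower for smoother functions. The expansions of the risk extend to injective transformations of the process, under moment conditions and when the noise enters before the transformation.
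\end{abstract}

\maketitle

\section{Introduction}

Functional data are realizations of a random function $(Y_t)$, indexed by time in the case of curves and by a point of $\R^d$ in the case of surfaces. A function is often recorded only on a part $\Delta$ of its domain, and the rest has to be reconstructed. Methods for doing so are developed in \cite{Kraus,DH,KL}, among others. Under squared loss the best reconstruction is the conditional expectation given the fragment. Ilmonen, Shafik, Sottinen, Van Bever and Viitasaari \cite{ISSVV} describe it when $\Delta$ is a finite union of intervals and $Y_t=f(t,X_t)$ is a bijective transformation of a Gaussian process with memory. Their description rests on the Gaussian predictor $\hat X_t=\E[X_t|X_u,\ u\in\Delta]$.

A fragment is never observed continuously. One has measurements at a finite set of sites $D\subset\Delta$, and the best predictor $\hat X_{t,D}$ based on them has the excess risk
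\begin{equation}\label{eq:excess}
\cE(t)=\E(X_t-\hat X_{t,D})^2-\E(X_t-\hat X_t)^2=\E(\hat X_t-\hat X_{t,D})^2 .
\end{equation}
A martingale argument shows that $\cE(t)\to0$ along increasing dense designs \cite[Theorem 2.4]{ISSVV}, but it gives no rate. Accordingly, $\cE(t)^{1/2}$ appears unevaluated in the error bound of \cite[Proposition 3.2]{ISSVV}. This term has a special status. The errors made in estimating $f$ and the covariance disappear as more curves are collected, whereas $\cE(t)$ does not. It limits every reconstruction method. The obstacle to computing it is that, in the presence of memory, the weight which $\hat X_t$ gives to $X_u$ is singular at the boundary of $\Delta$. It is in general not square integrable, and for smooth processes it is not even a measure.

Several neighbouring questions have been studied. Kneip and Liebl \cite{KL} give upper bounds for the estimation of the best linear reconstruction from noisy discrete data, under conditions on the eigenvalues and eigenfunctions of the covariance operator. The infill theory of kriging \cite{SteinBook,Stein99} describes prediction errors near the sites and the effect of a misspecified covariance. Brockwell, Ferrazzano and Kl\"uppelberg \cite{BFK} find the exact asymptotics of the one-step innovation variance of a finely sampled stationary process, a problem in which the prediction horizon shrinks with the mesh. In approximation theory, boundaries are known to limit the order of convergence of kernel interpolation \cite{Johnson,KSW}. We are not aware of an earlier asymptotic evaluation of \eqref{eq:excess} for general processes with memory.

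The answer obtained here has a geometric form. Suppose that $X$ is measured on a grid of mesh $h$ with noise of variance $\sigma^2\ge0$. Let $q(\xi)$ be the high-frequency form of the spectral density of $X$ near a boundary point with normal $n$. Then sampling acts as if a layer of width
\begin{equation}\label{eq:intro}
\frac1{2\pi}\int_{\R}\log\frac{\sigma^2h^d+\sum_{k\in\Z^d}q(\lambda n+2\pi k/h)}{q(\lambda n)}\,\frac{d\lambda}{\lambda^2}
\end{equation}
had been removed from $\Delta$ at that point and the rest had been observed perfectly. For curves an elementary term, which records the position of the last grid point, is added. We call this a continuity correction, by analogy with the shift of a barrier that accounts for discrete monitoring in first passage problems \cite{Siegmund,BGK}.

There are three main results. The first is the correction \eqref{eq:intro}, proved for non-degenerate Gaussian processes with a smooth local spectral density of order $|\xi|^{-2H-d}$ and for smoothly bounded $\Delta$ (Theorem \ref{thm:main}). The index $H>0$ and the dimension are arbitrary, and neither stationarity nor isotropy is needed. For $d\ge2$ we assume that the noise dominates or that rational normals form a null set of boundary points. For exact measurements of a curve the integrated excess risk is of order $h$ for every $H\neq1/2$. Smoothness thus affects the constant and not the rate.

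The second result gives the corresponding expansion for $Y_t=f(t,X_t)$, with any noise added to $X$ (Theorem \ref{thm:transformed}). It is a sharp lower bound for all procedures, however many other curves they use.

The third concerns $N$ independent random sites with a continuous positive density and noise of fixed variance (Theorem \ref{thm:random}). The integrated excess risk is then asymptotic to an explicit constant times $N^{-1/(2H+d)}$. In contrast with the usual smoothing rate $N^{-2H/(2H+d)}$, this rate deteriorates as $H$ grows.

Section \ref{sec:Gaussian} contains the Gaussian results and Section \ref{sec:FDA} treats transformations and random sites. Section \ref{sec:examples} works out explicit cases. Appendix \ref{sec:prelim} collects the analytic tools, and the proofs are in Appendix \ref{sec:proofs}.

\section{Boundary corrections for sampled Gaussian processes}\label{sec:Gaussian}

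Let $X$ be a centered Gaussian process on an open set $U\subset\R^d$, with covariance $R$. Fix $H>0$ and put
$$s=H+d/2 .$$
We write $W^r$ for the $L^2$-Sobolev space of order $r$ on $\R^d$.

\begin{ass}\label{ass:standing}
(i) There are smooth functions $r$ and $R_0$ such that
$$R(x,x')=(2\pi)^{-d}\int_{\R^d}e^{i\xi\cdot(x-x')}r(x,\xi)\,d\xi+R_0(x,x').$$
There are $\epsilon>0$ and a smooth positive function $q$ on $U\times(\R^d\setminus\{0\})$, even and homogeneous of degree $-2s$ in $\xi$, such that for all multi-indices $\alpha,\beta$
$$|\partial_x^\alpha\partial_\xi^\beta(r-q)(x,\xi)|\le C_{\alpha\beta}|\xi|^{-2s-\epsilon-|\beta|},\qquad|\xi|\ge1,$$
locally uniformly in $x$.

(ii) The variable $X(\nu)=\int X\,d\nu$ has positive variance for every non-zero $\nu\in W^{-s}$ with compact support in $U$.
\end{ass}

Part (i) says that the covariance is an elliptic pseudodifferential operator, as for the processes of \cite{BJR}. It allows $X(\nu)$ to be defined by continuity for the distributions in (ii). Part (ii) rules out exact linear relations between the values of $X$. The assumption holds for Mat\'ern fields of every order. For $U=(0,\infty)$ it holds for fractional, bifractional and mixed fractional Brownian motions; see Section \ref{sec:examples}, where observation of the origin is also discussed.

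Throughout, $\Delta\subset U$ is the closure of a bounded open set with $C^\infty$ boundary, not necessarily connected. Its outward unit normal is $n(b)$ and its surface measure is $dS$. For $d=1$, $\Delta$ is a finite union of intervals and $\int_{\partial\Delta}\cdots dS$ is the sum over their endpoints. The missing region $\cM$ is a measurable subset of $U\setminus\Delta$, relatively compact in $U$, which contains $O\setminus\Delta$ for some open set $O$ meeting $\partial\Delta$. The union of the gaps between the observed intervals is an example. The conditional covariance of $X$ given its values on $\Delta$ is denoted by $\rho(t,t'|\Delta)$.

We first describe what happens when $\Delta$ shrinks. For a small continuous function $\vartheta\ge0$ on $\partial\Delta$ let
$$\Delta_\vartheta=\Delta\setminus\{b-un(b):b\in\partial\Delta,\ 0\le u<\vartheta(b)\}.$$

\begin{thm}\label{thm:shape}
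Let Assumption \ref{ass:standing} hold and let $t,t'\in U\setminus\Delta$. The limit
\begin{equation}\label{eq:A}
A(t,b)=\frac{\Gamma(s+1)}{\sqrt{q(b,n(b))}}\,\lim_{u\downarrow0}\frac{\rho(t,b+un(b)|\Delta)}{u^s}
\end{equation}
exists and is smooth in $b\in\partial\Delta$. If $\ell\to0$ and the functions $\vartheta/\ell$ are non-negative, bounded and equicontinuous, then
\begin{equation}\label{eq:shape}
\rho(t,t'|\Delta_\vartheta)=\rho(t,t'|\Delta)+\int_{\partial\Delta}\vartheta(b)A(t,b)A(t',b)\,dS(b)+o(\ell).
\end{equation}
Moreover, $0<\int_{\cM}\int_{\partial\Delta}A(t,b)^2\,dS(b)\,dt<\infty$.
\end{thm}

\begin{rem}
Theorem \ref{thm:shape} is of a known type. The boundary behaviour in \eqref{eq:A} belongs to the theory of \cite{Eskin,Grubb}, and \eqref{eq:shape} is a Hadamard variational formula; see \cite{DFW} for such formulas for the fractional Laplacian. A proof under Assumption \ref{ass:standing} is included.
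\end{rem}

We now turn to sampling. The data are
\begin{equation}\label{eq:data}
V_x=X_x+\sigma\sqrt{v(x)}\,\varepsilon_x,\qquad x\in D=(y+h\Z^d)\cap\Delta .
\end{equation}
Here the $\varepsilon_x$ are independent standard normal variables, independent of $X$, and $v$ is a fixed continuous positive function. The mesh $h>0$, the noise level $\sigma\ge0$ and the offset $y$ vary along any sequence for which
$$\ell=h+(\sigma^2h^d)^{1/(2s)}\to0 .$$
Let $\rho(t,t'|D)$ be the conditional covariance given the data, so that $\cE(t)=\rho(t,t|D)-\rho(t,t|\Delta)$. For $b\in\partial\Delta$ and $n=n(b)$ define
\begin{equation}\label{eq:kappa}
\kappa(b)=\frac1{2\pi}\int_\R\log\frac{\sigma^2v(b)h^d+\sum_{k\in\Z^d}q(b,\lambda n+2\pi k/h)}{q(b,\lambda n)}\,\frac{d\lambda}{\lambda^2},
\end{equation}
and put
$$
\kappa^*(b)=\begin{cases}\kappa(b)+\dist(b,D)-h/2,&d=1,\\ \kappa(b),&d\ge2.\end{cases}
$$
A unit vector is called \emph{rational} if it is a multiple of a vector in $\Z^d$.

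\begin{thm}\label{thm:main}
Let Assumption \ref{ass:standing} hold. If $d\ge2$, suppose that $h/\ell\to0$ or that the points of $\partial\Delta$ with a rational normal have surface measure zero. Then $\kappa^*\ge0$ and, for all $t,t'\in U\setminus\Delta$,
\begin{align}
\rho(t,t'|D)&=\rho(t,t'|\Delta)+\int_{\partial\Delta}\kappa^*(b)A(t,b)A(t',b)\,dS(b)+o(\ell)\label{eq:main}\\
&=\rho(t,t'|\Delta_{\kappa^*})+o(\ell).\label{eq:shift}
\end{align}
The integrated excess risk satisfies
\begin{equation}\label{eq:integrated}
\int_\cM\cE(t)\,dt=\int_\cM\int_{\partial\Delta}\kappa^*(b)A(t,b)^2\,dS(b)\,dt+o(\ell).
\end{equation}
If $d\ge2$ or $H\ne1/2$, then $\kappa^*/\ell$ is bounded above and away from zero, and \eqref{eq:integrated} is of exact order $\ell$.
\end{thm}

The two factors in \eqref{eq:main} have separate roles. The function $A$ depends on the whole covariance and on the geometry of the gaps, but not on the measurements. The width $\kappa^*$ depends on the measurements, and on the process only through its local behaviour at the boundary. The interior of $\Delta$ contributes nothing to first order.

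\begin{rem}
The condition $h/\ell\to0$ is equivalent to $\sigma/h^H\to\infty$, and holds for noise of fixed variance. The condition on the normals holds for every real-analytic boundary in dimension $d\ge2$. It excludes flat pieces parallel to lattice planes, where the distance to the first plane plays the same role as $\dist(b,D)$ does for $d=1$. Other lattices reduce to $\Z^d$ by a linear change of variables.
\end{rem}

The next statement specializes the theorem to the setting of \cite{ISSVV}.

\begin{cor}\label{cor:curves}
Let Assumption \ref{ass:standing} hold with $d=1$. Suppose that $\sigma=0$ and that the grid contains the endpoints of $\Delta$. Then, for $t\in U\setminus\Delta$,
$$\lim_{h\to0}\frac{\cE(t)}h=\beta(H)\sum_{b\in\partial\Delta}A(t,b)^2,$$
where
\begin{equation}\label{eq:beta}
\beta(H)=\frac1\pi\int_0^\infty\log\Big(\sum_{k\in\Z}\Big|1+\frac{2\pi k}\lambda\Big|^{-2H-1}\Big)\frac{d\lambda}{\lambda^2}-\frac12 .
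\end{equation}
One has $\beta(1/2)=0$, and $\beta(H)>0$ for every other $H>0$.
\end{cor}

\begin{rem}
The proof applies with any smooth function $g$ on $\Delta$ in place of $R(t,\cdot)$; see Proposition \ref{prop:master}. For $\sigma=0$ it then gives, under the hypotheses of Theorem \ref{thm:main}, the term of order $h$ in the squared native-space distance between $g$ and its kernel interpolant on the grid.
\end{rem}

\section{Sampled functional data}\label{sec:FDA}

\subsection{Transformations of Gaussian processes}

Let $Y_t=f(t,X_t)$, where $f$ is Borel measurable, $x\mapsto f(t,x)$ is injective, and $\E Y_t^2<\infty$ for every $t$. The data are $f(x,V_x)$, $x\in D$, with $V_x$ as in \eqref{eq:data}. For $\sigma=0$ they are the values of $Y$ on the grid. When $f$ is affine in its second argument, this is the usual model with additive measurement error.

Let $\hat Y_t=\E[Y_t|Y_u,\ u\in\Delta]$, and let $\hat Y_{t,D}$ be the conditional expectation given the data. Write $c_k(t)$ for the coefficients of $Y_t$ in the orthonormal Hermite polynomials of $X_t/\sqrt{R(t,t)}$, and set
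$$M(t)=\frac1{R(t,t)}\sum_{k\ge1}k\,c_k(t)^2\Big(1-\frac{\rho(t,t|\Delta)}{R(t,t)}\Big)^{k-1}.$$
The series converges for $t\notin\Delta$. If $f(t,\cdot)$ is continuously differentiable, then $M(t)\le\E[\partial_xf(t,X_t)^2]$.

\begin{thm}\label{thm:transformed}
Under the hypotheses of Theorem \ref{thm:main}, for every $t\in U\setminus\Delta$,
\begin{equation}\label{eq:transformed}
\E(\hat Y_t-\hat Y_{t,D})^2=M(t)\int_{\partial\Delta}\kappa^*(b)A(t,b)^2\,dS(b)+o(\ell).
\end{equation}
If $M$ is bounded on $\cM$, this expansion may be integrated over $\cM$, and $\int_\cM\int_{\partial\Delta}MA^2\,dS\,dt>0$. Every predictor $\tilde Y_t$ computed from the data and from other curves, independent of $X$ and of the noise, satisfies
\begin{equation}\label{eq:floor}
\E(Y_t-\tilde Y_t)^2-\E(Y_t-\hat Y_t)^2\ge\E(\hat Y_t-\hat Y_{t,D})^2 .
\end{equation}
\end{thm}

Equality in \eqref{eq:floor} is attained by $\hat Y_{t,D}$, which uses $f$ and $R$. The additional cost of estimating them is not studied here.

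\subsection{On the rate of convergence for random sites}

Suppose now that the sites $x_1,\dots,x_N$ are independent, with a continuous positive density $p$ on $\Delta$, and independent of $X$ and of the noise. The noise has a fixed variance $\sigma^2>0$. Risks are computed conditionally on the sites.

\begin{thm}\label{thm:random}
Let Assumption \ref{ass:standing} hold. Almost surely, for every $t\in U\setminus\Delta$,
\begin{equation}\label{eq:random}
\lim_{N\to\infty}N^{\frac1{2H+d}}\,\cE(t)=\frac1{\sin\frac\pi{2H+d}}\int_{\partial\Delta}\Big(\frac{\sigma^2}{p(b)\,q(b,n(b))}\Big)^{\frac1{2H+d}}A(t,b)^2\,dS(b).
\end{equation}
The relation may be integrated over $\cM$, and the limit is then finite and positive. The same holds for a regular grid with $N$ points in $\Delta$, with $p=1/|\Delta|$. For the transformed process the right-hand side is multiplied by $M(t)$, and integration is allowed if $M$ is bounded on $\cM$.
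\end{thm}

\begin{rem}
For curves with $H=2$, the mean squared error of smoothing has the familiar order $N^{-4/5}$. The excess risk on the missing part has order $N^{-1/5}$. The optimal predictor depends on the derivative of order $H-1/2$ at the boundary, and a higher derivative is harder to recover from noisy data.
\end{rem}

\begin{rem}
Random sites without noise, and boundaries with corners, are not covered by these results.
\end{rem}

\section{Explicit examples}\label{sec:examples}

\subsection{Fractional models}

Let $c_H=\Gamma(2H+1)\sin\pi H$ for $0<H<1$. Up to a smooth function, $-\frac12|u-u'|^{2H}$ is the inverse Fourier transform of a smooth function equal to $c_H|\xi|^{-2H-1}$ for $|\xi|\ge1$. The other terms in the covariances of the three families simulated in \cite{ISSVV} are smooth on $(0,\infty)^2$. Assumption \ref{ass:standing}(i) therefore holds on $U=(0,\infty)$, with the following data.
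\begin{center}
\begin{tabular}{l|c|c}
Process&Smoothness index&$q(x,1)$\\ \hline
Fractional, $B^H$&$H$&$c_H$\\
Bifractional, $K<2$, $HK<1$&$HK$&$2^{1-K}c_{HK}$\\
Independent mixed, $B^{1/2}+B^H$, $H<1/2$&$H$&$c_H$\\
Independent mixed, $B^{1/2}+B^H$, $H>1/2$&$1/2$&$1$
\end{tabular}
\end{center}
For part (ii), note that the Lamperti transforms of the first two processes have exponentially decaying covariances, and hence spectral densities. The Fourier transform of a non-zero compactly supported distribution has isolated zeros, so (ii) holds. Adding an independent process preserves (ii).

These processes vanish at the origin, so that Assumption \ref{ass:standing} does not allow $0\in\Delta$. For two of the families this restriction can be removed.

\begin{pro}\label{prop:origin}
Let $X$ be a two-sided fractional or independent mixed fractional Brownian motion. Suppose that $0\in D\subset\Delta$ and $\sigma=0$. Then the limit \eqref{eq:A} exists, and \eqref{eq:main}, \eqref{eq:integrated}, Corollary \ref{cor:curves} and Theorem \ref{thm:transformed} remain valid, with the smoothness index given in the table.
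\end{pro}

\begin{exa}\label{exa:forecast}
Let $B^H$ be observed exactly at the points $jb/N$, $0\le j\le N$, and let $t>b$. Write $K_H$ for its canonical Volterra kernel. Then
\begin{equation}\label{eq:forecast}
\lim_{N\to\infty}N\cE(t)=b\,\beta(H)\Big[\Big(2-\frac bt\Big)K_H(t,b)^2-\frac{2H}t\int_b^tK_H(t,u)^2\,du\Big].
\end{equation}
For $Y=\exp(B^H)$ the limit is multiplied by $M(t)=\exp\big(2t^{2H}-\int_b^tK_H(t,u)^2du\big)$.
\end{exa}

\subsection{Closed forms}

Let $d=1$, $q=|\xi|^{-2s}$ and $v=1$, and put
$$\Pi(\lambda)=|2\sin(\lambda/2)|^{2s}\Big(\frac{\sigma^2}{h^{2H}}+\sum_{k\in\Z}|\lambda+2\pi k|^{-2s}\Big).$$
The identities $\int_0^\infty x^{-2}\log(x^2/\sin^2x)\,dx=\pi$ and $\sum_k(\lambda+2\pi k)^{-2}=(2\sin(\lambda/2))^{-2}$ turn \eqref{eq:kappa} into
\begin{equation}\label{eq:folded}
\frac\kappa h=\frac s2+\frac1{4\pi}\int_0^\pi\frac{\log\Pi(\lambda)}{\sin^2(\lambda/2)}\,d\lambda .
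\end{equation}
For integer $s$ the function $\Pi$ is a polynomial in $\sin^2(\lambda/2)$. A factor $1-c\sin^2(\lambda/2)$ with $c\le1$ contributes $\frac12(\sqrt{1-c}-1)$ to \eqref{eq:folded}.

\begin{exa}
For $H=1/2$ we obtain $\kappa-h/2=\frac12(\sqrt{h^2+4\sigma^2h}-h)$. This is the steady-state variance of the Kalman filter for a Brownian motion, as the Markov property suggests. For $\sigma=0$, writing $z=\sin^2(\lambda/2)$, we have $\Pi=1-\frac23z$ when $H=3/2$ and $\Pi=1-z+\frac2{15}z^2$ when $H=5/2$. Hence
$$\beta(3/2)=\frac1{2\sqrt3},\qquad\beta(5/2)=\frac12\sqrt{1+2\sqrt{2/15}} .$$
\end{exa}

\appendix

\section{Preliminaries on Sobolev spaces and covariance operators}\label{sec:prelim}

We use $\hat u(\xi)=\int e^{-ix\cdot\xi}u(x)\,dx$ and $\la\xi\ra=(1+|\xi|^2)^{1/2}$. For a weight $F$ put $\|u\|_F^2=(2\pi)^{-d}\int F|\hat u|^2$. The norm of $W^r$, which corresponds to $F=\la\xi\ra^{2r}$, is written $\|\cdot\|_r$. The elements supported in a closed set $\Omega$ form $W^r_\Omega$, and the restrictions to its interior form $W^r(\Omega)$. Translation by $y$ is denoted by $T_y$.

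We also need the norm of the Besov space $B^{1/2-s}_{2,\infty}$,
$$[\nu]^2=\sup_{K\ge1}K\int_{\la\xi\ra\ge K}\la\xi\ra^{-2s}|\hat\nu(\xi)|^2\,d\xi .$$
Like the Sobolev spaces, this space is preserved by smooth cut-offs and local changes of variables. Since $2s>1$, summation over dyadic shells gives, for $\gamma>0$ and $\ell,|y|\le1$,
\begin{equation}\label{eq:besov}
\begin{gathered}
\|\nu\|_{-s+1/2-\gamma}\le C_\gamma[\nu],\qquad\|T_y\nu-\nu\|_{-s}^2\le C|y|[\nu]^2,\\
\int(\ell^{-1}+|\xi|)^{-2s}|\hat\nu|^2\,d\xi\le C\ell[\nu]^2 .
\end{gathered}
\end{equation}

The following standard facts will be used.

(F1) Let $\Omega$ be $\Delta$ or a closed half-space. Test functions supported in the interior are dense in $W^{-s}_\Omega$. Thus $\la\nu,u\ra$ depends only on $u|_\Omega$ when $\nu\in W^{-s}_\Omega$ and $u\in W^s$. There is one extension operator $\Ext$ that is bounded from $W^r(\Omega)$ to $W^r$ for all $r\ge0$ \cite{LM,EMStein}.

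(F2) For $u\in W^s$ and a cube $B$ of side $l$ there is a polynomial $u_B$ of degree less than $\lceil s\rceil$ with $\sup_B|u-u_B|\le Cl^{s-d/2}|u|_{s,B}$ \cite{DS}. Here $|u|_{s,B}$ is the Sobolev--Slobodeckij seminorm, and $\sum_B|u|_{s,B}^2\le C\|u\|_s^2$ for cubes with bounded overlap.

(F3) On the line, multiplication by $\1_{x<0}$ is bounded on $W^r$ for $0\le r<1/2$, and on $\{u\in W^r:u(0)=0\}$ for $1/2<r\le1$ \cite{LM}.

(F4) If $\Psi$ is a diffeomorphism and all derivatives of $\Psi-\mathrm{id}$, including that of order zero, are $O(L)$, then $\|\nu\circ\Psi-\nu\|_{-s}\le CL^r\|\nu\|_{-s+r}$ for $0\le r\le1$ and small $L$. This follows by interpolation from the cases $r=0$ and $r=1$.

(F5) We use the calculus of pseudodifferential operators with symbols in $S^m_{1,0}$ \cite[Section 18.1]{Hormander}. Such operators map $W^r$ to $W^{r-m}$, preserve local smoothness, and are invariant under changes of variables. Elliptic ones have parametrices. A commutator with a smooth function has order $m-1$. The derivatives of order at most $k$ of the kernel are $O(|x-x'|^{-m-d-k})$ when $m+d+k>0$. Finally, G\aa rding's inequality holds: if $T$ has order $-2s$ and a positive homogeneous leading symbol over a compact set $\cK$, then
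$$\la Te,e\ra\ge c\|e\|_{-s}^2-C\|e\|_{-s-1}^2,\qquad e\in W^{-s}_\cK .$$

Fix a compact set $\cK\subset U$ whose interior contains $\Delta$, $\overline\cM$ and the points $t,t'$ under consideration. Let $P$ be an operator of order $-2s$ on $\R^d$ whose kernel is $R$ near $\cK\times\cK$. We may assume that $\epsilon\le1/2$. G\aa rding's inequality, the compactness of the embedding $W^{-s}_\cK\subset W^{-s-1}$ and Assumption \ref{ass:standing}(ii) give
\begin{equation}\label{eq:equiv}
\|\nu\|_R^2:=\Var X(\nu)=\la P\nu,\nu\ra\asymp\|\nu\|_{-s}^2,\qquad\nu\in W^{-s}_\cK .
\end{equation}
The symbol of $T_{-y}PT_y-P$ is $O(|y|)$ in $S^{-2s}_{1,0}$. Hence, when both supports lie in $\cK$,
\begin{equation}\label{eq:translate}
\|T_y\nu\|_R^2=(1+O(|y|))\|\nu\|_R^2 .
\end{equation}

For $g\in W^s$, the Riesz theorem provides a unique $\mu_g\in W^{-s}_\Delta$ with
$$P\mu_g=g\quad\text{on }\Delta ,$$
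and $\|\mu_g\|_{-s}\le C\|g\|_s$. By (F1), the point masses in $\Delta$ span a dense subspace of $W^{-s}_\Delta$. Consequently $\hat X_t=X(\mu_g)$ whenever $g=R(t,\cdot)$ on $\Delta$.

For a design $D$ with noise variances $\sigma_x^2$, let $\cE_D(\nu)$ be the conditional variance of $X(\nu)$ given the data. Its square root is a seminorm in $\nu$, and
\begin{equation}\label{eq:primal}
\cE_D(\nu)=\inf_w\Big\{\|\nu-w\|_R^2+\sum_{x\in D}\sigma_x^2w_x^2\Big\},
\end{equation}
where $w=\sum_{x\in D}w_x\delta_x$ runs over finite sums. For finite $D$ we call $e=\nu-w$, with the optimal $w$, the \emph{residual}.

We write $\cE^Q_D$ for the same quantity when $X$ is replaced by the stationary process $Z$ with $\Var Z(\nu)=\|\nu\|_Q^2$, where $Q\asymp\la\xi\ra^{-2s}$. Projecting on the orthogonal complement of the data gives the dual formula
\begin{equation}\label{eq:dual}
\cE^Q_D(\nu)=\sup_{u\in W^s}\{2\la\nu,u\ra-J^Q_D(u)\},\qquad J^Q_D(u)=\|u\|_{1/Q}^2+\sum_{x\in D}\frac{u(x)^2}{\sigma_x^2}.
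\end{equation}
If $\sigma_x=0$, the corresponding term is read as the constraint $u(x)=0$. For finite $D$ the maximizer is given by $\hat u=Q\hat e$, and it satisfies $J^Q_D(u)=\la\nu,u\ra=\cE_D^Q(\nu)$. The same formula holds for $X$ and $\nu\in W^{-s}_\Delta$, with $u\in W^s(\Delta)$ and with $\|\cdot\|_{1/Q}$ replaced by the norm dual to $\|\cdot\|_R$. By \eqref{eq:equiv}, that norm is equivalent to the norm of $W^s(\Delta)$.

Finally, let $\varpi(x)=x_+^{-s}/\Gamma(1-s)$ on $\R$, defined by analytic continuation in $s$. It is homogeneous of degree $-s$, and equals $\delta_0^{(s-1)}$ for integer $s$. Put
$$m_1(x)=e^x\varpi(-x),\qquad\text{so that}\qquad\hat m_1(\lambda)=(1-i\lambda)^{s-1}.$$
Let $\dd$ be the signed distance to $\partial\Delta$, positive inside. If $a$ is smooth and supported near $\partial\Delta$, these formulas show that $[a\varpi(\dd)]<\infty$, and that $a\varpi(\dd)\in W^{-s+1}$ when $a$ vanishes on $\partial\Delta$.

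\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:Gaussian}}

Lemmas \ref{lem:sampling}--\ref{lem:edge} show that only the leading boundary singularity of the prediction weights matters. Lemmas \ref{lem:kappa} and \ref{lem:half} solve the problem for a stationary process on a half-space. The remaining steps transfer this solution to a curved boundary and to variable coefficients.

\begin{lmm}\label{lem:sampling}
Let $\Omega$ be $\Delta$ or a half-space and let $\ell$ be small. Suppose that $h\le\ell$, that $\sigma_x^2h^d\le C_0\ell^{2s}$, and that $D$ contains all points of $(y+h\Z^d)\cap\Omega$ at distance at least $C_0\ell$ from $\partial\Omega$. Then
\begin{equation}\label{eq:sampling}
\|u\|_{L^2(\Omega)}^2\le C\ell^{2s}J^Q_D(u),\qquad\cE^Q_D(\nu)\le C\int(\ell^{-1}+|\xi|)^{-2s}|\hat\nu|^2\,d\xi
\end{equation}
for $u\in W^s$ and $\nu\in W^{-s}_\Omega$, uniformly over half-spaces. For $D\subset\Omega=\Delta$ the second bound also holds for $\cE_D$.
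\end{lmm}

\begin{proof}
On a block $B$ of $\lceil s\rceil^d$ lattice cells, a polynomial of degree less than $\lceil s\rceil$ is controlled by its values at the lattice points. By (F2),
$$\|u\|^2_{L^2(B)}\le Ch^{2s}|u|_{s,B}^2+Ch^d\sum_{x\in B\cap(y+h\Z^d)}u(x)^2 .$$
Cover $\Omega$, with bounded overlap, by cubes $B'$ of side $C_1\ell$. For $C_1$ large they can be chosen so that each contains a cube $B''$ of side at least $\ell$, made of blocks whose lattice points lie in $D$. Another application of (F2) gives
$$\|u\|^2_{L^2(B')}\le C\ell^{2s}|u|^2_{s,B'}+C\|u\|^2_{L^2(B'')}.$$
Summation proves the first bound. It follows that $\tilde u=\Ext(u|_\Omega)$ satisfies $\int(\ell^{-1}+|\xi|)^{2s}|\hat{\tilde u}|^2\le CJ^Q_D(u)$. As $\la\nu,u\ra=\la\nu,\tilde u\ra$, the second bound follows from \eqref{eq:dual} and the Cauchy--Schwarz inequality. It carries over to $X$ by \eqref{eq:equiv} and \eqref{eq:primal}.
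\end{proof}

In particular $\cE_D(\nu)\le C\ell[\nu]^2$ by \eqref{eq:besov}. If $\nu'\in W^{-s+r}_\Omega$ for some $r>1/2$, then $\cE_D(\nu')=o(\ell)$. We call such a $\nu'$ \emph{negligible}. Adding it to a $\nu$ with $[\nu]<\infty$ changes $\cE_D(\nu)$ by $o(\ell)$. The same is true of $\cE^Q_D$.

The next proof uses the localized translations of Savar\'e \cite{Savare}; see also \cite{BN}. The conclusion \eqref{eq:low} is a version of Stein's observation \cite{Stein99} that prediction errors have little energy at low frequencies.

\begin{lmm}\label{lem:apriori}
For $g\in C_c^\infty(\R^d)$ and $0<\gamma\le1/2$,
\begin{equation}\label{eq:apriori}
[\mu_g]\le C_\gamma\|g\|_{s+1/2+\gamma}.
\end{equation}
Let $D\subset\Delta$ be a finite design as in Lemma \ref{lem:sampling}. The residual $e$ of any $\nu\in W^{-s}_\Delta$ satisfies
\begin{equation}\label{eq:low}
\|e\|^2_{-s-3/5}\le C\ell\,\cE_D(\nu).
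\end{equation}
Furthermore, for some $\gamma>0$,
\begin{equation}\label{eq:domination}
\cE(t)\le C\ell\,\dist(t,\Delta)^{2\gamma-1},\qquad t\in\cM .
\end{equation}
\end{lmm}

\begin{proof}
By a partition of unity it suffices to bound $[\nu]$ for $\nu=\chi\mu_g$, where the cut-off $\chi$ has small support. There is then a ball $B$ such that $T_y\nu$ is supported in $\Delta$ for all $y\in rB$, $0<r\le1$. On $\Delta$ we have $P\nu=\chi g+[P,\chi]\mu_g$, and the last term has $W^{s+1}$-norm at most $C\|g\|_s$. By \eqref{eq:translate},
\begin{align*}
\|T_y\nu-\nu\|_R^2&=\|T_y\nu\|_R^2-\|\nu\|_R^2-2\la P\nu,T_y\nu-\nu\ra\\
&\le C|y|\big(\|g\|_s^2+\|g\|_{s+1/2+\gamma}\|\nu\|_{-s+1/2-\gamma}\big).
\end{align*}
The average of $|e^{-iy\cdot\xi}-1|^2$ over $y\in rB$ is bounded below for $r|\xi|\ge1/2$. Therefore
$$[\nu]^2\le C\|g\|_s^2+C\|g\|_{s+1/2+\gamma}\|\nu\|_{-s+1/2-\gamma}.$$
The choice $\gamma=1/2$ shows that $[\nu]<\infty$. The first inequality in \eqref{eq:besov} then gives \eqref{eq:apriori}.

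The covariance between the prediction error of $X(\nu)$ and $X(\mu_g)$ is $\la e,g\ra$. The error is orthogonal to the data, so
$$\la e,g\ra^2\le\cE_D(\nu)\,\cE_D(\mu_g)\le C\ell\,\cE_D(\nu)\|g\|^2_{s+3/5}.$$
This is \eqref{eq:low}.

Take $0<2\gamma<\min(H,1/2)$ and an integer $k>2s$. Point masses are bounded in $W^{-s+2\gamma}$, so $R(t,\cdot)$ is bounded in $W^{s+2\gamma}(\Delta)$. By the kernel bounds in (F5), its norm in $W^k(\Delta)$ is at most $C\dist(t,\Delta)^{s+H-k}$. Interpolation bounds its norm in $W^{s+1/2+\gamma}(\Delta)$ by $C\dist(t,\Delta)^{\gamma-1/2}$. Apply \eqref{eq:apriori} to a cut-off of $\Ext(R(t,\cdot)|_\Delta)$ to obtain \eqref{eq:domination}.
\end{proof}

We next identify the boundary singularity, by the factorization method of \cite{Eskin,Grubb}.

\begin{lmm}\label{lem:edge}
Let $g\in C_c^\infty(\R^d)$ and $G=g-P\mu_g$. There is a smooth function $a_g$, supported near $\partial\Delta$, such that $\mu_g-a_g\varpi(\dd)$ is negligible and
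\begin{equation}\label{eq:edge}
\lim_{u\downarrow0}u^{-s}G(b+un(b))=\frac{q(b,n(b))\,a_g(b)}{\Gamma(s+1)},\qquad b\in\partial\Delta .
\end{equation}
\end{lmm}

\begin{proof}
By ellipticity, $\mu=\mu_g$ is smooth in the interior of $\Delta$. Near a boundary point use coordinates $(x',x_d)$ with $x_d=-\dd$. The leading symbol of $P$ at $\xi=(0,\pm1)$ is then a smooth positive function $c(x)$, equal to $q(b,n(b))$ on the boundary. Parts of $\mu$ outside the chart contribute only smooth terms and can be ignored. Let $\cT^r$ be the space of distributions whose derivatives in $x'$ of all orders lie in $W^r$. Equivalently, $\la\xi'\ra^k\la\xi_d\ra^r\hat u\in L^2$ for all $k$. An operator of order $m$ maps $\cT^r$ to $\cT^{r-m}$. Below, $\chi$ is an arbitrary cut-off in the chart.

\textbf{Step 1 (tangential regularity).} Suppose that the $x'$-derivatives of $\mu$ of order at most $k$ are locally in $W^{-s}$. Let $\nu=\chi\partial_{x'}^\alpha\mu$ with $|\alpha|=k$. On $\{x_d<0\}$,
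$$P\nu=\chi\partial_{x'}^\alpha g+[P,\chi]\partial_{x'}^\alpha\mu+\chi[P,\partial_{x'}^\alpha]\mu .$$
The right-hand side and its first $x'$-derivatives are locally in $W^s$. Indeed, $[P,\chi]$ has order $-2s-1$, and $[P,\partial^\alpha_{x'}]$ is a sum of operators of order $-2s$ applied to $x'$-derivatives of order less than $k$. Tangential difference quotients of $\nu$ are supported in $\{x_d\le0\}$, and the commutators of $P$ with these quotients are uniformly bounded from $W^{-s}$ to $W^s$. By \eqref{eq:equiv} the difference quotients of $\nu$ are bounded in $W^{-s}$. Induction gives $\mu\in\cT^{-s}$ locally.

\textbf{Step 2 (reduction to the normal variable).} Let $\Lambda_\pm^\alpha$ be the Fourier multiplier $(1\pm i\xi_d)^\alpha$. It maps $\cT^r$ to $\cT^{r-\alpha}$ and preserves support in $\{\pm x_d\ge0\}$. We claim that, if $\mu\in\cT^{-s+r}$ locally, then
\begin{equation}\label{eq:normal}
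\Lambda_+^{-s}\Lambda_-^{-s}(\chi\mu)-\chi c^{-1}P\mu\in\cT^{s+r+\epsilon}.
\end{equation}
Since $\la\xi\ra^{-2s}-\la\xi_d\ra^{-2s}=O(|\xi'|^2\la\xi_d\ra^{-2s-2})$, we may replace $\Lambda_+^{-s}\Lambda_-^{-s}$ by the multiplier $\la\xi\ra^{-2s}$. The leading symbol of the resulting difference vanishes for $\xi'=0$. The difference is thus of the form $T_0+\sum_{j<d}T_j\partial_j$, with $T_0$ of order $-2s-\epsilon$ and $T_j$ of order $-2s-1$. This proves \eqref{eq:normal}.

\textbf{Step 3 (factorization).} Insert $P\mu=g-G$ in \eqref{eq:normal} and apply $\Lambda_+^s$. We obtain
$$F:=\Lambda_-^{-s}(\chi\mu)+\Lambda_+^s(\chi G/c)\in\cT^{r+\epsilon}.$$
The two terms lie in $L^2$ and are supported in $\{x_d\le0\}$ and $\{x_d\ge0\}$, respectively. Hence
\begin{equation}\label{eq:WH}
\chi\mu=\Lambda_-^s(F\1_{x_d<0}),\qquad\chi G/c=\Lambda_+^{-s}(F\1_{x_d>0}).
\end{equation}
Starting from $r=0$ and using (F3) repeatedly, we find that $\mu\in\cT^{-s+r}$ locally for all $r<1/2$. Then $F\in\cT^{1/2+\gamma}$ with $\gamma=\epsilon/2$. In particular $F$ is continuous, and $a=F(\cdot,0)$ is smooth. By (F3), $(F-a(x')e^{-|x_d|})\1_{x_d<0}\in\cT^{1/2+\gamma}$. The first identity in \eqref{eq:WH} now gives
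$$\chi\mu-a\otimes m_1\in W^{-s+1/2+\gamma}.$$
The second reads
$$(\chi G/c)(x',u)=\frac1{\Gamma(s)}\int_0^u(u-z)^{s-1}e^{-(u-z)}F(x',z)\,dz,$$
and gives \eqref{eq:edge} where $\chi=1$. That formula shows that the boundary functions found in different charts agree. Any smooth extension supported near $\partial\Delta$ can be taken as $a_g$.
\end{proof}

In the next three lemmas $q$ is a smooth, positive, even function of $\xi$ alone, homogeneous of degree $-2s$. We let $Q$ be smooth, positive and even, with $Q=q$ for $|\xi|\ge1$. The corresponding process $Z$ satisfies Assumption \ref{ass:standing}, so the preceding lemmas apply to it. The noise variance $\sigma^2$ is constant in space. Write $\kappa(q,n,h,\tau)$ for \eqref{eq:intro} with $\tau$ in place of $\sigma^2h^d$; for $h=0$ only the term $k=0$ is kept. A substitution gives
\begin{equation}\label{eq:scaling}
\kappa(q,n,h/L,\tau/L^{2s})=\kappa(q,n,h,\tau)/L .
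\end{equation}
For a unit vector $n$ write $x=x'+x_dn$ and $\xi=\xi'+\lambda n$, with $x',\xi'\perp n$. Put
$$Q_{\rm obs}(\xi)=\tau+\sum_{k\in\Z^d}Q(\xi+2\pi k/h),\qquad\cP[F](\xi')=\frac1\pi\int_\R\frac{F(\xi'+\lambda n)}{1+\lambda^2}\,d\lambda .$$

\begin{lmm}\label{lem:kappa}
The function $\kappa$ is continuous in $q$ (for the uniform norm on the unit sphere), $n$, $h\ge0$ and $\tau\ge0$ jointly. If $\ell\to0$, $h\le\ell$ and $\tau=O(\ell^{2s})$, then, uniformly for bounded $\xi'$,
\begin{equation}\label{eq:I}
I(\xi'):=\tfrac12\cP[\log(Q_{\rm obs}/Q)](\xi')=\kappa(q,n,h,\tau)+o(\ell).
\end{equation}
\end{lmm}

\begin{proof}
Put $F(\xi)=\ell^{-2s}Q(\xi/\ell)$, $h_1=h/\ell\le1$ and $\tau_1=\tau/\ell^{2s}$. Then $F\asymp(\ell+|\xi|)^{-2s}$ and, with $\xi=\ell\xi'+\lambda n$,
$$\frac{I(\xi')}\ell=\frac1{2\pi}\int_\R\log\Big(1+\frac{\tau_1+\sum_{k\ne0}F(\xi+2\pi k/h_1)}{F(\xi)}\Big)\frac{d\lambda}{\ell^2+\lambda^2}.$$
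The same integral with $\ell=0$ and $F=q$ is $\kappa(q,n,h_1,\tau_1)$. By \eqref{eq:scaling} and a subsequence argument, both assertions follow if we can pass to the limit in this integral when $\ell\ge0$ tends to zero and $(q,n,h_1,\tau_1)$ converges.

The integrand converges almost everywhere. Since $2s>d$, the sum is at most $C(1+z^{-2s})$, where $z$ is the distance from $\xi$ to the non-zero points of $2\pi\Z^d/h_1$. For $|\lambda|\le1$ the integrand is therefore at most $C(1+|\lambda|^{2s-2})$. On a unit interval where $j\le|\lambda|\le j+1$, at most one lattice point comes within distance one of $\xi$. There the integrand is at most
$$Cj^{-2}\big(1+\log j+\log_+|\lambda-\lambda_j|^{-1}\big)$$
for some $\lambda_j$. The integrands are thus uniformly integrable with uniformly small tails, and Vitali's theorem applies.
\end{proof}

The following computation is the source of the formula for $\kappa$. It factorizes the spectral density of the data with respect to a half-space of the lattice, in the manner of Helson and Lowdenslager \cite{HL}.

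\begin{lmm}\label{lem:half}
Fix $n$ and $\phi\in C_c^\infty(\R^d)$, and let $\nu=\phi(x)\varpi(-x_d)$. Let $\ell\to0$, $h\le\ell$, $\tau=\sigma^2h^d=O(\ell^{2s})$ and $-o(\ell)\le\vartheta\le O(\ell)$. Let
$$D=\{x\in y+h\Z^d:x_d\le-\vartheta\},$$
with arbitrary offsets $y$. If $d=1$, suppose that some point of $D$ has $x_d=-\vartheta$, and put $\vartheta^*=\vartheta-h/2$. If $d\ge2$, suppose that $n$ is not rational or that $h=o(\ell)$, and put $\vartheta^*=\vartheta$. Then
$$\cE^Q_D(\nu)=q(n)\big(\vartheta^*+\kappa(q,n,h,\tau)\big)\int_{n^\perp}\phi(x')^2\,dx'+o(\ell).$$
\end{lmm}

\begin{proof}
\textbf{Step 1 (choice of the target).} By \eqref{eq:besov}, translating $\nu$ by $o(\ell)$ changes $\cE^Q_D(\nu)^{1/2}$ by $o(\ell^{1/2})$. We may thus assume that $\vartheta\ge0$. With $a=\phi|_{n^\perp}$, the difference $\nu-a\otimes m_1$ is negligible. Moreover, \eqref{eq:sampling} gives $\cE^Q_D(a\otimes m_1)\le C\ell\|a\|_{L^2}^2$ for every $a\in L^2$. It is therefore enough to treat $a\otimes m_1$ for real $a$ with $\hat a\in C_c^\infty$.

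Let $c=q(n)$. For $\xi'$ in the support of $\hat a$, the function
$$\lambda\mapsto\log\big(Q(\xi'+\lambda n)\la\lambda\ra^{2s}/c\big)$$
and its derivative are $O(\la\lambda\ra^{-1})$. So it is the Fourier transform of a function that is bounded in $L^1\cap L^2$, uniformly in $\xi'$. Let $\theta(\xi',\lambda)$ be the transform of the restriction of that function to the negative half-line. Then $Q=c\la\lambda\ra^{-2s}e^{\theta+\bar\theta}$. Define
$$\hat m(\xi)=\hat a(\xi')(1-i\lambda)^{s-1}e^{-\theta(\xi',\lambda)}.$$
The distribution $m$ is real and supported in $\{x_d\le0\}$. Since $e^{-\theta}-1$ is bounded in $L^2(d\lambda)$, the difference $m-a\otimes m_1$ lies in $W^{-s+1}$ and is negligible. Also,
\begin{equation}\label{eq:total}
\Var Z(m)=\tfrac c2\|a\|_{L^2}^2 .
\end{equation}
The function $x\mapsto\Cov(Z(m),Z_x)$ has the Fourier transform
$$Q\hat m=c\,\hat a\cdot(1+i\lambda)^{-s}e^{\bar\theta}\cdot(1-i\lambda)^{-1}.$$
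In the normal variable it is the convolution of $e^{x_d}\1_{x_d<0}$ with an integrable kernel supported in $[0,\infty)$. Now $\cP[e^{i\lambda z}]=e^{-|z|}$ and $\cP[\log\la\lambda\ra]=\log2$. It follows that, for $x_d\le0$,
\begin{equation}\label{eq:covariance}
\Cov(Z(m),Z_x)=e^{x_d}\varphi(x'),\qquad\hat\varphi=c\,\hat a\,2^{-s}e^{\cP[\bar\theta]},\qquad|\hat\varphi|^2=c|\hat a|^2e^{\cP[\log Q]}.
\end{equation}

\textbf{Step 2 (innovations).} On the full lattice, the variables $V_x=Z_x+\sigma\varepsilon_x$ satisfy
$$\Cov(V_{x+z},V_x)=(2\pi)^{-d}\int_{[-\pi/h,\pi/h]^d}e^{i\xi\cdot z}Q_{\rm obs}(\xi)\,d\xi .$$
The function $\log Q_{\rm obs}$ is smooth, even and periodic. So it equals $\sum_{z\in h\Z^d}l_ze^{i\xi\cdot z}$, with summable real coefficients $l_z=l_{-z}$. Put
$$\psi=\sum_{z_d<0}l_ze^{i\xi\cdot z}+\frac12\sum_{z_d=0}l_ze^{i\xi\cdot z},\qquad e^{-\psi}=\sum_{z_d\le0}\alpha_ze^{i\xi\cdot z}.$$
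Then $|e^\psi|^2=Q_{\rm obs}$. Both $e^\psi$ and $e^{-\psi}$ have summable coefficients supported in $\{z_d\le0\}$. Consequently the variables
$$\tilde V_x=h^{d/2}\sum_z\alpha_zV_{x+z},\qquad x\in D,$$
form an orthonormal basis of the closed span of the data. By \eqref{eq:covariance},
$$\Cov(Z(m),\tilde V_x)=h^{d/2}e^{x_d}\varphi_h(x'),\qquad\hat\varphi_h(\xi')=\hat\varphi(\xi')\sum_z\alpha_ze^{z_d+i\xi'\cdot z'}.$$
On $\{z_d\le0\}$ the map $z\mapsto e^{z_d+i\xi'\cdot z'}=\cP[e^{i\xi\cdot z}]$ is bounded and multiplicative. The last sum therefore equals $e^{-\cP[\psi]}$, and
\begin{equation}\label{eq:phih}
|\hat\varphi_h|^2=c|\hat a|^2e^{-2I}.
\end{equation}
Together with \eqref{eq:total}, this yields the exact formula
\begin{equation}\label{eq:exact}
\cE^Q_D(m)=\tfrac c2\|a\|_{L^2}^2-h^d\sum_{x\in D}e^{2x_d}\varphi_h(x')^2 .
\end{equation}

\textbf{Step 3 (the lattice sum).} We claim that
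\begin{equation}\label{eq:latticesum}
h^d\sum_{x\in D}e^{2x_d}\varphi_h(x')^2=\big(\tfrac12-\vartheta^*+o(\ell)\big)\|\varphi_h\|_{L^2}^2 .
\end{equation}
For $d=1$ the factor of $\varphi_h^2$ is $he^{-2\vartheta}/(1-e^{-2h})$, and the claim is immediate.

Let $d\ge2$. For each $T>0$ there are integrable functions $\zeta^\pm$ on $\R$, with spectrum in $[-T,T]$, such that
$$\zeta^-(u)\le e^{2u}\1_{u\le0}\le\zeta^+(u),\qquad\int(\zeta^+-\zeta^-)\le C/T .$$
They are obtained by averaging Selberg's minorants and majorants of $\1_{[-z,0]}$ \cite{Vaaler} against $2e^{-2z}dz$. The functions $\zeta^\pm(x_d+\vartheta)\varphi_h(x')^2$ are integrable and have spectrum in a cylinder $\{|\lambda|\le T,\ |\xi'|\le C_a\}$. When this cylinder contains no non-zero point of $2\pi\Z^d/h$, Poisson summation shows that $h^d$ times their lattice sums equal their integrals. For small $h$ this is the case with $T=1/h$, which proves \eqref{eq:latticesum} if $h=o(\ell)$. If $n$ is not rational, it is the case for small $h$ with $T=K/h$, for any fixed $K$. Letting $K\to\infty$ proves \eqref{eq:latticesum} again.

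By \eqref{eq:phih} and Lemma \ref{lem:kappa}, $\|\varphi_h\|_{L^2}^2=c\|a\|_{L^2}^2(1-2\kappa+o(\ell))$. Insert this and \eqref{eq:latticesum} in \eqref{eq:exact}.
\end{proof}

We return to $\Delta$, and treat sampling and shrinking at the same time. A sequence of designs $D=(y+h\Z^d)\cap\Delta_\vartheta$ is called \emph{admissible at scale} $\ell\to0$ if the following conditions hold.
\begin{itemize}
\item $h\le\ell$ and $\sigma^2h^d=O(\ell^{2s})$.
\item The functions $\vartheta/\ell$ are non-negative, bounded and equicontinuous.
\item If $d\ge2$, then $h=o(\ell)$ or rational normals form a null subset of $\partial\Delta$.
\end{itemize}
Put $\vartheta^*(b)=\dist(b,D)-h/2$ for $d=1$, and $\vartheta^*=\vartheta$ for $d\ge2$.

\begin{lmm}\label{lem:curved}
Let $\nu=a\varpi(\dd)$, with $a$ smooth and supported near $\partial\Delta$. Along an admissible sequence,
$$\cE^Q_D(\nu)=\int_{\partial\Delta}q(n(b))\big(\vartheta^*(b)+\kappa(q,n(b),h,\sigma^2h^d)\big)a(b)^2\,dS(b)+o(\ell).$$
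\end{lmm}

\begin{proof}
We use a continuous form of the IMS localization formula, with windows of size $L=\ell^{2/3}$. They are much wider than $\ell$, while the boundary is flat within each of them up to $L^2=o(\ell)$.

Let $\chi$ be a smooth radial function supported in the unit ball with $\int\chi^2=1$. Put $\chi_z(x)=L^{-d/2}\chi((x-z)/L)$, so that $\int\chi_z(x)^2dz=1$. By Plancherel's theorem in $z$,
\begin{equation}\label{eq:window}
\int\|\chi_zu\|_F^2\,dz=\|u\|^2_{F*\omega_L},\qquad\omega_L(\xi)=(2\pi)^{-d}L^d|\hat\chi(L\xi)|^2 .
\end{equation}
Let $Q_L(\xi)=L^{2s}Q(L\xi)$. Then $Q_L\le CQ$, and $Q_L=Q$ for $|\xi|\ge1/L$. As $\omega_1$ is a rapidly decreasing probability density, the ratios $(Q_L^{\pm1}*\omega_L)/Q_L^{\pm1}$ are bounded and tend to one as $L|\xi|\to\infty$.

Let $e=\nu-w$ be the residual and let $K=\ell^{-3/4}$, so that $KL\to\infty$. We know that $\cE^Q_D(\nu)=O(\ell)$. By \eqref{eq:low},
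\begin{equation}\label{eq:lowenergy}
\int_{|\xi|\le K}Q|\hat e|^2\,d\xi\le CK^{6/5}\ell^2=o(\ell).
\end{equation}

\textbf{Step 1 (localization).} Let $B_z$ be the ball of radius $L$ about $z$. Let $D_z^\pm$ be designs with $D\cap B_z\subset D_z^+$ and $D_z^-\cap B_z\subset D$. We claim that
\begin{equation}\label{eq:local}
\int\cE^{Q_L}_{D_z^+}(\chi_z\nu)\,dz-o(\ell)\le\cE^Q_D(\nu)\le\int\cE^{Q_L}_{D_z^-}(\chi_z\nu)\,dz+o(\ell).
\end{equation}
For the first inequality use the weights $\chi_zw$ in \eqref{eq:primal}. By \eqref{eq:window} the integral is at most $\|e\|^2_{Q_L*\omega_L}+\sigma^2\sum_xw_x^2$. The weight $Q_L*\omega_L$ is at most $CQ$ everywhere and is $(1+o(1))Q$ for $|\xi|>K$. The inequality follows from \eqref{eq:lowenergy}.

For the second, let $u$ be the maximizer in \eqref{eq:dual}. Split it as $u=u_0+u_1$, where $u_0$ contains the frequencies $|\xi|\le K$. Then $\|u_0\|_s^2=o(\ell)$ by \eqref{eq:lowenergy}, and $\|u_1\|_0^2\le CK^{-2s}\ell$. By \eqref{eq:sampling}, $\|u\|^2_{L^2(\Delta)}\le C\ell^{2s+1}$. Hence the function $\tilde u=u_1+\Ext(u_0|_\Delta)$ satisfies
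$$\tilde u=u\ \text{ on }\Delta,\qquad\|\tilde u-u\|_s^2=o(\ell),\qquad\|\tilde u\|_0^2\le CK^{-2s}\ell=o(L^{2s}\ell).$$
For every $\eta>0$ we have $Q_L^{-1}*\omega_L\le(1+\eta)Q^{-1}+C_\eta L^{-2s}$. So \eqref{eq:window} gives
$$\int J^{Q_L}_{D_z^-}(\chi_z\tilde u)\,dz\le J^Q_D(u)+o(\ell).$$
Also $\int\la\chi_z\nu,\chi_z\tilde u\ra\,dz=\la\nu,u\ra$. Using $\chi_z\tilde u$ as a test function in \eqref{eq:dual} and integrating in $z$ completes the proof of \eqref{eq:local}.

\textbf{Step 2 (interior windows).} If $\dd(z)\ge2L$, take $D_z^\pm=D$. Since $Q_L\le CQ$, \eqref{eq:sampling} bounds the contribution of these $z$ by
$$C\ell^{2s}\int_{\dd\ge L}\nu^2\le C\ell^{2s}L^{1-2s}=o(\ell).$$
If $\dd(z)\le-2L$, then $\chi_z\nu=0$.

\textbf{Step 3 (boundary windows).} Write $z=b-Lrn$, with $b\in\partial\Delta$, $n=n(b)$ and $|r|\le2$. Then $dz=L(1+O(L))\,dr\,dS(b)$. Rescale by $x\mapsto b+Lx$. The process with weight $Q_L$ becomes $L^H$ times the process with weight $Q$. By the homogeneity of $\varpi$,
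$$\cE^{Q_L}_{D_z^\pm}(\chi_z\nu)=\cE^Q_{\tilde D^\pm}(\nu_{b,r}),\qquad\nu_{b,r}(x)=\chi(x+rn)\,a(b+Lx)\,\varpi\big(\dd(b+Lx)/L\big).$$
Here $\tilde D^\pm=(D_z^\pm-b)/L$, the mesh is $h/L$, and the noise variance is $\sigma^2L^{-2H}$. Thus $\tau=\sigma^2h^d$ becomes $\tau/L^{2s}$, and the scale becomes $\tilde\ell=\ell/L=\ell^{1/3}$.

On bounded sets, $\dd(b+Lx)/L=-x\cdot n+O(L)$, together with all derivatives. By (F4) with exponent $2/5$,
$$\big\|\nu_{b,r}-a(b)\chi(x+rn)\varpi(-x\cdot n)\big\|_{-s}^2\le CL^{4/5}=o(\tilde\ell),$$
uniformly in $b$ and $r$. Let $d\ge2$. In the window, the rescaled boundary of $\Delta_\vartheta$ lies within $o(\tilde\ell)$ of the plane $x\cdot n=-\vartheta(b)/L$, uniformly in $b$. This follows from $L=o(\tilde\ell)$ and the equicontinuity of $\vartheta/\ell$. We may therefore take for $\tilde D^\pm$ the points of the rescaled lattice in half-spaces
$$\{x\cdot n\le-\vartheta(b)/L\pm o(\tilde\ell)\}.$$
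For $d=1$ we take the half-line of the lattice that begins at the point of $D$ nearest to $b$.

Lemma \ref{lem:half} and \eqref{eq:scaling} now show that, for almost every $b$ and every $r$,
$$L\,\cE^Q_{\tilde D^\pm}(\nu_{b,r})=q(n)\big(\vartheta^*(b)+\kappa(q,n,h,\tau)\big)a(b)^2\int_{n^\perp}\chi(x'+rn)^2\,dx'+o(\ell).$$
Both sides are $O(\ell)$ uniformly, by Lemmas \ref{lem:sampling} and \ref{lem:kappa}. Divide by $\ell$ and integrate in $r$ and $b$ by dominated convergence. As $\int\chi^2=1$, the result follows from \eqref{eq:local}.
\end{proof}

\begin{pro}\label{prop:master}
Let Assumption \ref{ass:standing} hold and let $g\in C_c^\infty(\R^d)$. Along an admissible sequence, with noise variances $\sigma^2v(x)$,
$$\cE_D(\mu_g)=\int_{\partial\Delta}\big(\vartheta^*(b)+\kappa(b)\big)\,q(b,n(b))\,a_g(b)^2\,dS(b)+o(\ell).$$
\end{pro}

\begin{proof}
Fix a small $\eta>0$. Choose finitely many $\psi_j\in C_c^\infty(U)$ with $\sum\psi_j^2=1$ near $\Delta$, and points $x_j$, such that $q(x,\xi)/q(x_j,\xi)$ and $v(x)/v(x_j)$ lie in $[1-\eta,1+\eta]$ on the support of $\psi_j$. Let $Q_j$ be a weight $Q$ as above for $q_j=q(x_j,\cdot)$. Let $\cE^j$ denote $\cE_D^{Q_j}$ with noise variance $\sigma^2v(x_j)$. With $\mu=\mu_g$, we claim that
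\begin{equation}\label{eq:freeze}
(1-2\eta)\sum_j\cE^j(\psi_j\mu)-o(\ell)\le\cE_D(\mu)\le(1+2\eta)\sum_j\cE^j(\psi_j\mu)+o(\ell).
\end{equation}
All these quantities are $O(\ell)$. By \eqref{eq:low}, their residuals have squared $W^{-s-1}$-norm $O(\ell^2)$.

Let $e=\mu-w$ be the residual for $\cE_D(\mu)$. We have $(1-2\eta)\sum\psi_j^2q_j<q$ over $\Delta$, so G\aa rding's inequality gives
$$(1-2\eta)\sum_j\|\psi_je\|_{Q_j}^2\le\|e\|_R^2+O(\ell^2).$$
Using the weights $\psi_jw$ for $\cE^j(\psi_j\mu)$ proves the first inequality.

Conversely, let $e_j=\psi_j\mu-w_j$ be the residual for $\cE^j(\psi_j\mu)$. Put $w=\sum\psi_jw_j$ and $e=\mu-w=\sum\psi_je_j$. The Cauchy--Schwarz inequality gives $v(x)w_x^2\le(1+\eta)\sum_jv(x_j)w_{j,x}^2$, and also
$$\|e\|_R^4=\Big(\sum_j\la e_j,\psi_jPe\ra\Big)^2\le\sum_j\|e_j\|^2_{Q_j}\cdot\sum_j\|\psi_jPe\|^2_{1/Q_j}.$$
The last factor is a quadratic form in $e$ with leading symbol $q^2\sum\psi_j^2/q_j\le(1+\eta)q$. By G\aa rding's inequality it is at most $(1+2\eta)\|e\|_R^2+O(\ell^2)$. Hence $\|e\|_R^2\le(1+2\eta)\sum\|e_j\|_{Q_j}^2+o(\ell)$, and \eqref{eq:freeze} follows.

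By Lemma \ref{lem:edge}, $\psi_j\mu-\psi_ja_g\varpi(\dd)$ is negligible. Lemma \ref{lem:curved} therefore evaluates $\cE^j(\psi_j\mu)$, with $a=\psi_ja_g$. Sum over $j$ and let $\eta\to0$, using the continuity in Lemma \ref{lem:kappa} and \eqref{eq:scaling}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
The function $R(t,\cdot)$ is smooth away from $t$. Choose $g\in C_c^\infty$ equal to it near $\Delta$. Then $G=\rho(t,\cdot|\Delta)$ near $\Delta$, and Lemma \ref{lem:edge} shows that
\begin{equation}\label{eq:Aa}
A(t,b)=\sqrt{q(b,n(b))}\;a_g(b).
\end{equation}

The set $\Delta_\vartheta$ is the closure of its interior, and $X$ is continuous in mean square. So we can choose $h\le\ell^2$ such that exact observations on $D=h\Z^d\cap\Delta_\vartheta$ give
$$0\le\rho(t,t|D)-\rho(t,t|\Delta_\vartheta)\le\ell^2 .$$
This sequence is admissible, with $\kappa=O(h)$ and $\vartheta^*=\vartheta+O(h)$. Proposition \ref{prop:master} gives \eqref{eq:shape} for $t=t'$. The same argument applies to $X_t+X_{t'}$, and the boundary values of $a_g$ are linear in $g$. The general case follows by polarization. Taking $\vartheta\equiv\ell$, the bound \eqref{eq:domination} also gives
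\begin{equation}\label{eq:Abound}
\int_{\partial\Delta}A(t,b)^2\,dS(b)\le C\dist(t,\Delta)^{2\gamma-1},
\end{equation}
which is integrable over $\cM$.

It remains to prove positivity. Write $\rho(t)=\rho(t,t|\Delta)$. This function is smooth off $\Delta$, because $R(t,t)$ and $R(t,\cdot)|_\Delta$ depend smoothly on $t$. It is positive there by Assumption \ref{ass:standing}(ii), and it tends to zero at $\partial\Delta$. For small $y$ we have $\Delta_{|y|}\subset\Delta+y$. By \eqref{eq:translate},
$$\rho(t,t|\Delta_{|y|})\ge\rho(t,t|\Delta+y)\ge(1-C|y|)\rho(t-y).$$
Comparison with \eqref{eq:shape} as $y\to0$ yields
$$\int_{\partial\Delta}A(t,b)^2\,dS(b)\ge|\nabla\rho(t)|-C\rho(t).$$
Along a short normal segment $t_u=b_0+un(b_0)$, the left-hand side is thus at least $\frac d{du}(e^{-Cu}\rho(t_u))$. Its integral over $0<u<u_0$ is at least $e^{-Cu_0}\rho(t_{u_0})>0$. The set $\cM$ contains such segments for an open set of points $b_0\in\partial\Delta$, which completes the proof.
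\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:curves}]
Apply Proposition \ref{prop:master} with $\vartheta=0$, so that $\vartheta^*+\kappa=\kappa^*$. Together with \eqref{eq:Aa} and polarization this gives \eqref{eq:main}. Dominated convergence, justified by \eqref{eq:domination} and \eqref{eq:Abound}, gives \eqref{eq:integrated}.

For $d=1$ and $\sigma=0$ we have $\kappa-h/2=h\beta(H)$, and \eqref{eq:folded} shows that $\beta(1/2)=0$. Let $H\neq1/2$. Then $\varpi$ is not a multiple of $\delta_0$, so there is $u\in C_c^\infty(-1,1)$ with $u(0)=0$ and $\la\varpi(-\,\cdot),u\ra\ne0$. In Lemma \ref{lem:half} take $\vartheta=0$, $\ell=h$ and $\phi=1$ near the origin. The function $u_h=u(\cdot/h)$ vanishes on the grid, $\la\nu,u_h\ra$ is a non-zero multiple of $h^{1-s}$, and $\|u_h\|_s^2=O(h^{1-2s})$. By \eqref{eq:dual}, $\cE^Q_D(\nu)\ge ch$ with $c>0$. The lemma therefore forces $\beta(H)>0$. This proves the corollary.

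The function $\kappa(q,n,h,\tau)$ is strictly increasing in $\tau$, and positive unless $h=\tau=0$. For $d=1$ we have $\kappa^*\ge\kappa-h/2\ge h\beta(H)$. Hence $\kappa^*\ge0$ in all cases. By \eqref{eq:scaling} and Lemma \ref{lem:kappa}, $\kappa(b)/\ell$ is a continuous function of $(b,h/\ell)$ on the compact set $\partial\Delta\times[0,1]$. So $\kappa^*/\ell$ is bounded and equicontinuous, and it is bounded away from zero if $d\ge2$ or $H\ne1/2$. Theorem \ref{thm:shape} with $\vartheta=\kappa^*$ now gives \eqref{eq:shift} and the last assertion.
\end{proof}

\subsection{Proofs for Sections \ref{sec:FDA} and \ref{sec:examples}}

\begin{proof}[Proof of Theorem \ref{thm:transformed}]
An injective Borel map has a Borel inverse on its range. The transformation therefore does not change the $\sigma$-algebras on which we condition. Let $\Phi(\alpha)=\sum_{k\ge0}c_k(t)^2\alpha^k$ and $\alpha=1-\rho(t,t|\Delta)/R(t,t)<1$. By Mehler's formula,
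$$\E\hat Y_t^2=\Phi(\alpha),\qquad\E\hat Y_{t,D}^2=\Phi\big(\alpha-\cE(t)/R(t,t)\big).$$
The noise is independent of $X$, so $\hat Y_{t,D}$ is also the conditional expectation of $\hat Y_t$ given the data. Thus $\E(\hat Y_t-\hat Y_{t,D})^2$ is the difference of these two numbers. The function $\Phi$ is convex and smooth on $[0,1)$, and $M(t)=\Phi'(\alpha)/R(t,t)$. Hence
\begin{equation}\label{eq:ratio}
\E(\hat Y_t-\hat Y_{t,D})^2=(M(t)+o(1))\cE(t),\qquad\E(\hat Y_t-\hat Y_{t,D})^2\le M(t)\cE(t).
\end{equation}
This gives \eqref{eq:transformed} and, by \eqref{eq:domination}, its integrated form. If $A(t,\cdot)\not\equiv0$, then $\alpha>0$ by \eqref{eq:shape}. As $Y_t$ is not constant, $M(t)>0$ at such points, and positivity follows from Theorem \ref{thm:shape}. Finally, the conditional expectation of $Y_t$ given the data and the independent curves is still $\hat Y_{t,D}$. This proves \eqref{eq:floor}.
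\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Put $h=N^{-1/d}$ and $\ell=N^{-1/(2s)}$, so that $h=o(\ell)$. Consider first the grid $h\Z^d\cap\Delta$ with noise variances $\sigma^2/p(x)$. Theorem \ref{thm:main} applies to it. By Lemma \ref{lem:kappa} and \eqref{eq:scaling}, uniformly in $b$,
$$\frac{\kappa^*(b)}\ell\to\frac1\pi\int_0^\infty\log\Big(1+\frac{\sigma^2\lambda^{2s}}{p(b)q(b,n(b))}\Big)\frac{d\lambda}{\lambda^2}=\frac1{\sin\frac\pi{2s}}\Big(\frac{\sigma^2}{p(b)q(b,n(b))}\Big)^{\frac1{2s}}.$$
This gives \eqref{eq:random} and its integrated form for the auxiliary grid. The same computation proves the assertion about regular grids.

We compare the random design with the auxiliary grid. Let $\pi_N$ be either $N^{-1}\sum_i\delta_{x_i}$ or $N^{-1}\sum_{x\in h\Z^d\cap\Delta}p(x)\delta_x$. In both cases the sum in the dual formula is $N\sigma^{-2}\int u^2d\pi_N$. Tile $\R^d$ by cubes $B$ of side $l=\sqrt{h\ell}$. Then
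$$\max_B\Big|\pi_N(B)-\int_{B\cap\Delta}p\Big|=o(l^d).$$
For the grid this holds because $h=o(l)$. For the random design it holds almost surely, by Bernstein's inequality and the Borel--Cantelli lemma, because $Nl^d$ is a positive power of $N$.

Let $u\in W^s(\Delta)$, extended by $\Ext$, and put $\mathcal N(u)=\|u\|^2_{L^2(\Delta)}+\ell^{2s}\|u\|^2_{W^s(\Delta)}$. The Sobolev embedding on the unit cube and scaling give
\begin{align*}
l^d\sup_Bu^2&\le C\big(\|u\|^2_{L^2(B)}+l^{2s}|u|^2_{s,B}\big),\\
l^d(\osc_Bu)^2&\le C\big(l\,|u|^2_{1/2,B}+l^{2s}|u|^2_{s,B}\big).
\end{align*}
Since $\ell\|u\|_{1/2}^2\le C\mathcal N(u)$, the sums over $B$ are at most $C\mathcal N(u)$ and $C(l/\ell)\mathcal N(u)$, respectively. Consequently
$$\Big|\int u^2d\pi_N-\int_\Delta pu^2\Big|\le\sum_Bl^d\Big(o(1)\sup_Bu^2+C\sup_B|u|\,\osc_Bu\Big)=o(1)\,\mathcal N(u),$$
uniformly in $u$. As $N\ell^{2s}=1$, the quadratic forms in the dual formulas for the two designs have a ratio that tends to one, uniformly in $u$. The two conditional variances therefore agree up to a factor $1+o(1)$, uniformly in $\nu$. This proves the Gaussian assertions, and \eqref{eq:ratio} gives those for $Y$.
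\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:origin} and of \eqref{eq:forecast}]
Choose a smooth $\psi$ supported in the interior of $\Delta$ with $\int\psi=1$, and an independent standard normal variable $\zeta_0$. Put
$$X'=X+\zeta,\qquad\zeta=\zeta_0-X(\psi).$$
The covariance of $X'$ is $-\frac12\E(X_u-X_{u'})^2$ plus a smooth function. If $X'(\nu)=0$, then $\nu$ has total mass zero and $X(\nu)=0$. The spectral representation of $X$ then gives $\nu=0$. So $X'$ satisfies Assumption \ref{ass:standing} with $U=\R$.

Since $X'_0=\zeta$, the values of $X'$ on $\Delta$ span the same space as $\zeta_0$ and the values of $X$ on $\Delta$. The two processes thus have the same conditional covariance given $\Delta$, and the same function $A$. Observing $X'$ on $D$ amounts to observing $X$ on $D$ together with $\zeta$. Given the values of $X$ on $D$, the variable $\zeta$ has variance at least one, and its squared covariance with $X(\nu)$ is at most $\cE_D(\nu)\cE_D(\psi)$. The extra observation therefore reduces $\cE_D(\nu)$ by a fraction at most $\cE_D(\psi)$, which tends to zero. The expansions for $X'$ carry over to $X$. The proof of Theorem \ref{thm:transformed} applies as before.

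Now let $X=B^H$ and $\Delta=[0,b]$. For small $a\ge0$, observing $X'$ on $[a,b]$ amounts to observing $\zeta_0$ and the increments of $X$ on $[a,b]$. By stationarity of the increments, the prediction law of \cite{SV} and self-similarity, the conditional variance of $X'_t$ is
$$\int_{b-a}^{t-a}K_H(t-a,u)^2\,du=(t-a)^{2H}\int_{(b-a)/(t-a)}^1K_H(1,u)^2\,du .$$
Differentiate in $b$ and in $a$ at $a=0$, and apply \eqref{eq:shape} to $X'$. This gives
$$A(t,b)^2=K_H(t,b)^2,\qquad A(t,0)^2=\frac{t-b}t\,K_H(t,b)^2-\frac{2H}t\int_b^tK_H(t,u)^2\,du .$$
Corollary \ref{cor:curves} with $h=b/N$ yields \eqref{eq:forecast}.
\end{proof}

\end{document}
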